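# Low Rank Approximations of Hidden Markov Models Do Not Combine Across Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution over sequences has low rank if, at every time step, its matrix of probabilities indexed by histories and futures has low rank. We ask whether approximate low rank can be established one time step at a time. Suppose that for each $t$, a distribution over sequences of length $T$ is very close to a distribution with rank $r$ at time $t$. What rank does a single approximating distribution need?

We show that the answer is exponential in $\sqrt r$:

1. There is a Hidden Markov Model that can be truncated to rank $r$ at any $T^{\Omega(1)}$ chosen time steps with exponentially small error, but has total variation distance nearly $1$ from every distribution of rank $T^{c\sqrt r}$.
2. Rank $\exp(O(\sqrt r\log^2(rT/\varepsilon)))$ always suffices for error $\varepsilon$, once the individual errors are $O(\varepsilon^2/T)$.

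A superpolynomial lower bound holds even if each time step separately admits a hidden state with $r$ values. We also deduce that an area law for the entanglement of purification does not imply an efficient approximation by a positive matrix product operator.

## 1 Introduction

A Hidden Markov Model (HMM) passes information from the past to the future through a small bottleneck. As a result, at every time $t$ the matrix of probabilities indexed by histories and futures has low rank. Kakade, Krishnamurthy, Mahajan and Zhang [KKMZ23] showed that this property makes a distribution learnable from conditional samples, provided that a preconditioned form of these matrices has no small nonzero eigenvalues. They suggested discarding the small eigenvalues, and asked whether low rank structure survives this operation. Liu and Moitra [LM25] later removed the eigenvalue assumption by a different route, which leaves the effect of truncation unexplained.

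Truncation involves two tasks. The first is to replace one matrix by a low rank matrix of probabilities. The second is to reconcile the $T$ replacements, which must all describe the same distribution. This paper isolates the second task.

> *Suppose that for each $t$, a distribution $P$ is extremely close to a distribution with rank $r$ at time $t$. Is $P$ close to one distribution with rank $\mathrm{poly}(r,T)$ at all times?*

There are good reasons to expect so. For vectors in Euclidean norm, the corresponding statement underlies matrix product states and tensor trains [VC06, Ose11]. Guth Jarkovský, Molnár, Schuch and Cirac [GMSC20] proved a version for mixed quantum states in trace norm, which covers distributions in total variation. They merge the separate approximations while increasing the error by only a factor $r^{O(\log T)}$. The merged object need not be nonnegative, but when its negative part is exponentially small, one might expect to remove that part cheaply.

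**Contributions.** We show that the answer is no, and we determine the required rank up to a logarithmic factor in the exponent. In our examples every individual matrix has an excellent nonnegative approximation of low rank, so no argument about a single matrix can prove the lower bound. Our main tool is a variance inequality that holds for all low rank distributions and uses nonnegativity at many time steps together.

### 1.1 Preliminaries

**Notation.** For a real function $P$ on $\{0,1\}^T$, its *matrix at time $t$* has entries $P(hf)$, indexed by histories $h\in\{0,1\}^t$ and futures $f\in\{0,1\}^{T-t}$. A *distribution* is always nonnegative with total mass one. We write $P(h)$ and $P(f)$ for its marginals, $P(\cdot\mid h)$ for the conditional law of the future, and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$.

**Definition 1.1 (Rank and states).** A function has *rank $r$ at time $t$* if its matrix at time $t$ has rank at most $r$. It has *rank $r$* if this holds for all $t$. A distribution has *$r$ states at time $t$* if its matrix at time $t$ is a sum of at most $r$ nonnegative matrices of rank one.

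Having $r$ states at time $t$ means that the history and the future are independent given some variable with $r$ values. An HMM with $S$ hidden states has $S$ states at every time. Our notion of rank agrees with that of [KKMZ23] when the conditionals at histories of probability zero are chosen to minimize the rank.

Our lower bounds also apply to a larger class.

**Definition 1.2 (Nearly low rank).** A distribution $Q$ has *rank $R$ up to $\eta$* if for each $t$ there is a subspace $V_t$ of dimension at most $R$ such that $Q(\cdot\mid h)$ is within $\ell_1$ distance $\eta$ of $V_t$ for every $h\in\{0,1\}^t$ with $Q(h)>0$.

Rank $R$ is the case $\eta=0$.

### 1.2 Our results

Throughout, $c$ and $C$ are positive absolute constants, which we do not optimize.

**Theorem 1 (Truncations do not combine).** *Let $r\ge C$, $T\ge r^C$ and $\delta=\exp(-T^c)$. There is an HMM with at most $T^{\sqrt r}$ states whose law $P$ on $\{0,1\}^T$ has the following properties.*

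*(a) For every set of at most $T^c$ times, some distribution within total variation distance $\delta$ of $P$ has rank $r$ at all of these times.*

*(b) Some signed function of rank $r$ is within $\ell_1$ distance $\delta$ of $P$.*

*(c) Every distribution $Q$ of rank $T^{c\sqrt r}$ satisfies $\mathrm{TV}(P,Q)\ge1-\delta$. This remains true if $Q$ has that rank only up to $1/T$.*

For a large constant $r$, this is an HMM with $S=\mathrm{poly}(T)$ states and only constantly many non-negligible directions at each time (Remark A.1). Yet every distribution that approximates it has rank $S^{\Omega(1)}$. So the truncation question of [KKMZ23] has a negative answer, if it asks for a distribution whose rank is controlled by the number of directions kept. For $r=T^{1/C}$ the required rank is exponential in a power of $T$.

A superpolynomial gap remains when each truncation has an actual hidden state.

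**Theorem 2 (Hidden states do not combine).** *Let $T\ge C$, $\log^2T\le r\le T$ and $\delta=\exp(-T^c)$. There is a distribution $P$ on $\{0,1\}^T$ that satisfies (a) with "$r$ states" in place of "rank $r$", satisfies (b), and satisfies (c) with $r^{c\log T}$ in place of $T^{c\sqrt r}$.*

The square root in Theorem 1 is optimal, even for much larger local errors.

**Theorem 3 (Combining truncations).** *Let $P$ be a distribution on $\{0,1\}^T$. Suppose that for each $t$ some distribution within total variation distance $\delta$ of $P$ has rank $r$ at time $t$. For every $\varepsilon\in(0,\frac12)$ there is a distribution $Q$ of rank $\exp(C\sqrt r\log^2(rT/\varepsilon))$ with*
$$\mathrm{TV}(P,Q)\le\sqrt{2T\delta}+\varepsilon .$$

Theorem 1 also applies to mixed quantum states. The Rényi entanglement of purification $E_\alpha$ across a cut is the least Rényi-$\alpha$ entanglement entropy of a purification. Consider a state on $T$ qubits with $E_\alpha=O(\log T)$ across every cut, where $\alpha=1/(10\log_2T)$. By [GMSC20], it is approximated to superpolynomially small trace distance by a matrix product operator of polynomial bond dimension. We show that this operator cannot in general be chosen positive semidefinite.

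**Corollary 1.3 (Area law without positive approximations).** *Let $P$ be as in Theorem 1 and $\alpha=1/(10\log_2T)$. The state $\sum_xP(x)|x\rangle\langle x|$ has $E_\alpha\le2\log(r+1)$ across every cut. Its trace distance from every density operator that is an open-boundary matrix product operator of bond dimension at most $T^{c\sqrt r}$ is at least $1-\delta$.*

We do not know the correct bound in the setting of Theorem 2.

**Open Problem 1.** *If $P$ is exponentially close to having $r$ states at each time separately, is it close to a distribution of rank $\exp(\mathrm{polylog}(rT))$?*

**Paper organization.** Section 2 explains the ideas and their sources. Section 3 treats Theorems 1 and 2, and Section 4 treats Theorem 3. Section 5 discusses the results. The remaining proofs are in the appendices, and the standard facts we use are stated in Appendix D.

## 2 Technical overview

### 2.1 Background: negative probabilities

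A function of rank $r$ can be written as a product of $r\times r$ matrices, one for each symbol. This is the observable operator representation [Jae00]. Nothing in the representation keeps the product nonnegative, and testing nonnegativity is NP-hard [KGE14]. Kulesza, Rao and Singh [KRS14] showed that spectral learning can fail badly when even small singular values are dropped. Their result concerns a particular estimator, whereas ours excludes every distribution of low rank.

One can enforce nonnegativity through a special form, such as an HMM, a squared matrix product [ZJ10], or a local purification. Exact representations in these forms can be much larger than the rank [DSPC13], although many such separations disappear under approximation in $\ell_p$ for $p>1$ [DKN21]. Our lower bound is in $\ell_1$ and assumes no special form. The approximation need only be nonnegative, for whatever reason.

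### 2.2 A variance inequality for low rank distributions

Split the sequence into $k$ blocks, each consisting of two integer vectors $x$ and $y$. Call a block a *hit* if their inner product $s$ is zero. For a prime $p$, reweight the block by
$$w=p\cdot\mathbf 1[p\text{ divides }s].$$
This multiplies the weight of a hit by $p$. On the other hand, the matrix $w-1$ has very small spectral norm. We show that, in a low rank distribution, the reweighting therefore has almost no effect on the other blocks. This use of inner products and spectral norms comes from communication complexity [CG88, RS10].

Now reweight all the blocks. The result is a nonnegative measure in which single hits are $p$ times as likely, and pairs of hits are $p^2$ times as likely. To second order, the original hits look as if each hit of another process had been kept independently with probability $1/p$. Such thinning creates variance. Apart from a few exceptional vectors, the number of hits $N$ must satisfy
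$$\mathrm{Var}(N)\ge(1-1/p)\,\mathbb E N-o(1).$$

### 2.3 Violating the inequality

We start from independent blocks and multiply their law by a quadratic polynomial that makes hits repel slightly. This keeps the rank low and pushes the variance below the bound. The polynomial is negative only in a large deviation event, so clipping it changes very little. The idea resembles the use of sub-Poissonian photon counts to detect negative quasiprobabilities in optics [Man79].

At any one time, the large deviation event can be excluded by placing one condition on the history and another on the future. This does not increase the rank at that time. It does increase the rank at other times, and the variance inequality shows that this cannot be avoided.

### 2.4 The upper bound

For Theorem 3 we approximate $\sqrt P$ in Euclidean norm, where truncations do combine, and square the result. We must then bound the approximate rank of the entrywise square root of a nonnegative matrix of rank $r$. As in Lovett's bound for the log-rank problem [Lov16] and Rothvoss's proof of it [Rot14], the factor $\sqrt r$ comes from a factorization by short vectors followed by Gaussian rounding.

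## 3 Lower bounds (Theorems 1 and 2)

### 3.1 Construction

Both theorems come from one construction, applied to two different gadgets. In this section and Appendix A, $p$ is an integer larger than a suitable absolute constant.

**Definition 3.1 (Gadget).** Let $\mathcal X=\{0,1\}^L$ with $L\le p^2$, and let $g,w:\mathcal X^2\to[0,\infty)$. A pair $(x,y)\in\mathcal X^2$ is a *block*, and it is a *hit* if $g(x,y)=0$. Let $U$ be the uniform law on blocks and $\pi_0=U(g=0)$. For $\sigma\le1$, we call $(g,w)$ a *$(p,\sigma)$-gadget* if:

- **(G1)** $1+g\le p^9$, $\ \pi_0\ge p^{-9}$, and $\mathbb E_U\frac1{1+g}\le4\pi_0$.
- **(G2)** $w\le p$, $\ w=p$ on every hit, and the matrix $(w(x,y)-1)_{x,y}$ has spectral norm at most $\sigma|\mathcal X|$.

The gadget has *width $\rho$* if, for every split of the $2L$ bits into a prefix and a suffix, the matrix of $g$ is a sum of at most $\rho$ matrices of rank one. It has *positive width $\rho$* if these matrices can be chosen nonnegative.

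Fix a gadget and set
$$Z=\mathbb E_U(1+g),\qquad \nu=\frac{1+g}{Z}\,U,\qquad q=\frac{\pi_0}{Z},\qquad k=\lfloor p/q\rfloor,\qquad \mu=kq .$$
Thus $q$ is the probability of a hit under $\nu$. By (G2), $p\pi_0\le\mathbb E_Uw\le2$. By Jensen's inequality and (G1), $1/Z\le4\pi_0\le8/p$. Hence $p^{-18}\le q\le16/p^2$, and
$$Z\ge p/8,\qquad p^2\le k\le p^{19},\qquad p-1\le\mu\le p. \tag{1}$$

Draw a sequence $\omega$ of $k$ independent blocks from $\nu$. Independently for each block $j$, round $1/(1+g(x_j,y_j))$ randomly and without bias to an adjacent multiple $\zeta_j$ of $1/k$. (The rounding serves only to keep the HMM small.) Put $\xi_j=\zeta_j-1/Z$. We write $\mathbb E$, without a subscript, for expectation in this experiment. Since $\mathbb E_\nu(1+g)^{-1}=1/Z$ and $\mathbb E_\nu(1+g)^{-2}\le4q$,
$$\mathbb E\xi_j=0,\qquad|\xi_j|\le1,\qquad \mathbb E\xi_j^2\le4q+k^{-2}\le5q. \tag{2}$$
On a hit, $\xi_j=1-1/Z$. Define
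$$W=1-\frac1{p^2}\sum_{i\ne j}\xi_i\xi_j,\qquad W^+=\max(W,\tfrac12),$$
where the sum is over ordered pairs. Then $\mathbb EW=1$ and $|W|\le k^2$. Our basic objects are a signed function and a distribution:
$$\widetilde P_0(\omega)=\nu^{\otimes k}(\omega)\,\mathbb E[W\mid\omega],\qquad P_0(\omega)=\nu^{\otimes k}(\omega)\,\frac{\mathbb E[W^+\mid\omega]}{\mathbb EW^+}.$$
We view both as functions of $2Lk$ bits. The distribution $P$ in the theorems will consist of independent copies of $P_0$.

### 3.2 Analysis

We first record that $P_0$ can be truncated at any few times. The proof is in Appendix A.1.

**Proposition 3.2 (Local truncations).** *Suppose the gadget has width $\rho$, and let $\delta_0=\exp(-\sqrt p/12)$.*

1. *$\widetilde P_0$ has rank $3(\rho+1)$, and $\|P_0-\widetilde P_0\|_1\le\delta_0$.*
2. *For every set of at most $p^{1/8}$ times, $P_0=(1-\delta')P'+\delta'P''$ for some $\delta'\le\delta_0$ and distributions $P',P''$, where $P'$ has rank $3(\rho+1)$ at these times. If the gadget has positive width $\rho$, then $P'$ has $3(\rho+1)$ states at these times.*

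Let $N$ be the number of hits. Our test function is
$$\Phi(n)=(n-\mu)^2-(1-1/p)\,n ,$$
which satisfies $|\Phi|\le k^2$ on $[0,k]$.

**Lemma 3.3 (The hits have small variance).** $\mathbb E_{P_0}\Phi(N)\le-\frac12$.

*Proof.* Under $\mathbb E$ the count $N$ is binomial, so $\mathbb E\Phi(N)=\mu(1/p-q)\le1$. Write $\Phi(N)$ as a multilinear polynomial in the hit indicators. It has degree two, and each product of two distinct indicators has coefficient $2$. By independence and $\mathbb E\xi_j=0$, for $i\ne j$ we get
$$\mathbb E[\xi_i\xi_j\Phi(N)]=2q^2(1-1/Z)^2.$$
Therefore, by (1),
$$\mathbb E[W\Phi(N)]\le1-2\Big(1-\frac1k\Big)\frac{\mu^2}{p^2}\Big(1-\frac1Z\Big)^2\le-\frac34 .$$
Passing from $\widetilde P_0$ to $P_0$ changes this by at most $k^2\delta_0\le\frac14$. ∎

For the rest of the section, let $Q$ be a distribution on $k$ blocks that has rank $R$ up to $\eta$, where
$$\eta\le p^{-100},\qquad \sigma R^2\le p^{-200}. \tag{3}$$
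Set $\gamma=p^{-105}$ and $\theta=p^{-90}$. The next lemma says that reweighting one block hardly affects the later ones. It is essential that the lemma holds after *every* history, because reweighting the earlier blocks makes the history atypical.

**Lemma 3.4 (Reweighting one block).** *For each $j$ there are sets $\mathcal X_j,\mathcal Y_j\subseteq\mathcal X$, each of size at least $(1-\gamma)|\mathcal X|$, with the following property. Let $w_j=w(x_j,y_j)$ if $(x_j,y_j)\in\mathcal X_j\times\mathcal Y_j$, and $w_j=1$ otherwise. For every value $h$ of the first $j-1$ blocks with $Q(h)>0$, and every function $\varphi$ of the blocks after $j$ with $|\varphi|\le1$,*
$$\big|\mathbb E_Q[(w_j-1)\varphi\mid h]\big|\le\theta .$$

*Proof.* Write $(x,y)$ for block $j$ and $f$ for the later blocks. As in [GMSC20, LM25], we use Auerbach bases, also called barycentric spanners (Fact D.1). Let $\{d_i(x,y,f)\}$ be such a basis for the subspace at the time just before $x$. Let $\{e_i(y,f)\}$ be one for the subspace at the time just before $y$. Define
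$$d(x)=\sum_{i,y,f}|d_i(x,y,f)|,\qquad e(y)=\sum_{i,f}|e_i(y,f)|,\qquad \tau=\frac{R}{\gamma|\mathcal X|}.$$
Each of $d$ and $e$ has total mass at most $R$. So $\mathcal X_j=\{d\le\tau\}$ and $\mathcal Y_j=\{e\le\tau\}$ have the required size. They do not depend on $h$.

The conditional $Q(\cdot\mid h)$ is within $\eta$ of a combination of the $d_i$ with coefficients at most $2$ in absolute value. Hence $u(x)=\min(Q(x\mid h),2d(x))$ is within $\eta$ of $Q(x\mid h)$ in $\ell_1$. Similarly, whenever $u(x)>0$, the conditional $Q(\cdot\mid hx)$ is within $\eta$ of some $\sum_ic_i(x)e_i$ with $|c_i(x)|\le2$.

Make these two substitutions in turn. Since $|w_j-1|\le p$, the expectation in the lemma is within $2p\eta$ of
$$\sum_i\ \sum_{x\in\mathcal X_j,\ y\in\mathcal Y_j}\big(u(x)c_i(x)\big)\,\big(w(x,y)-1\big)\,v_i(y),\qquad v_i(y)=\sum_fe_i(y,f)\varphi(f).$$
On $\mathcal X_j$ we have $u\le2\tau$ and $\sum u\le1$, so $uc_i$ has squared Euclidean norm at most $8\tau$. On $\mathcal Y_j$ we have $|v_i|\le\tau$ and $\sum|v_i|\le1$, so $v_i$ has squared Euclidean norm at most $\tau$. By (G2), each $i$ contributes at most $3\tau\sigma|\mathcal X|=3\sigma R/\gamma$ in absolute value. The total is at most $2p\eta+3\sigma R^2/\gamma\le\theta$. ∎

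Let $H_j$ indicate that block $j$ is a hit and lies in $\mathcal X_j\times\mathcal Y_j$. Put $N'=\sum_jH_j$.

**Lemma 3.5 (Low rank forces variance).** $\mathbb E_Q\Phi(N')\ge-\frac18$.

*Proof.* Let $\Omega_j=w_1\cdots w_j\ge0$. Lemma 3.4 with $\varphi=1$ gives $\mathbb E_Q\Omega_j\le(1+\theta)^j\le2$. For $J\subseteq[k]$ with $|J|\le2$, let $H_J=\prod_{i\in J}H_i$. We claim that
$$\big|\mathbb E_Q[\Omega_kH_J]-p^{|J|}\,\mathbb E_QH_J\big|\le2kp^2\theta. \tag{4}$$
Consider the hybrids
$$I_j=\mathbb E_Q\Big[\Omega_j\prod_{i\in J,\ i\le j}H_i\prod_{i\in J,\ i>j}pH_i\Big],\qquad 0\le j\le k .$$
The two quantities in (4) are $I_k$ and $I_0$. If $j\in J$, then $I_j=I_{j-1}$, because $w_jH_j=pH_j$.

If $j\notin J$, then $I_j-I_{j-1}$ is the expectation of a product of three factors. The first is a function of the earlier blocks lying between $0$ and $\Omega_{j-1}$. The second is $w_j-1$. The third is a function of the later blocks bounded by $p^2$. Conditioning on the earlier blocks and applying Lemma 3.4 gives $|I_j-I_{j-1}|\le2p^2\theta$. This proves (4).

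Since $Q$ and $\Omega_k$ are nonnegative,
$$0\le\mathbb E_Q\Big[\Omega_k\Big(\frac{N'}p-\mu\Big)^2\Big]=\frac1{p^2}\sum_{i\ne j}\mathbb E_Q[\Omega_kH_iH_j]+\Big(\frac1{p^2}-\frac{2\mu}p\Big)\sum_j\mathbb E_Q[\Omega_kH_j]+\mu^2\,\mathbb E_Q\Omega_k .$$
By (1), the absolute values of the coefficients sum to at most $k^2/p^2+2k+p^2\le k^2$. So by (4), the right side is within $2k^3p^2\theta\le\frac18$ of
$$\mathbb E_Q\big[N'(N'-1)+(1/p-2\mu)N'+\mu^2\big]=\mathbb E_Q\Phi(N').\qquad∎$$

**Proposition 3.6 (Distance from low rank).** *Under (3), $\mathrm{TV}(P_0,Q)\ge p^{-40}$.*

*Proof.* We have $P_0\le k^2\nu^{\otimes k}$ and $\nu\le p^9U$. A union bound over the blocks gives $P_0(N'\ne N)\le2k^3p^9\gamma$. By Lemma 3.3,
$$\mathbb E_{P_0}\Phi(N')\le-\tfrac12+4k^5p^9\gamma\le-\tfrac38 .$$
Comparing with Lemma 3.5 gives $2k^2\,\mathrm{TV}(P_0,Q)\ge\frac14$. Now use $k\le p^{19}$. ∎

It remains to choose the gadgets and amplify the distance by repetition. We construct the gadgets in Appendix C and complete the proofs in Appendix A.2.

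## 4 Upper bound (Theorem 3)

The following lemma is proved in Appendix B.

**Lemma 4.1 (Square roots).** *Let $M$ be a nonnegative matrix of rank at most $r$ whose entries sum to one, and let $\varepsilon\in(0,\frac12)$. The entrywise square root of $M$ is within Frobenius distance $\varepsilon$ of a matrix of rank $\exp(O(\sqrt r\log^2(r/\varepsilon)))$.*

*Proof of Theorem 3.* Let $P_t$ be the given approximation at time $t$. Then $\|\sqrt P-\sqrt{P_t}\|_2^2\le\|P-P_t\|_1\le2\delta$. Apply Lemma 4.1 to the matrix of $P_t$ at time $t$, with accuracy $\varepsilon/\sqrt T$. It shows that the matrix of $\sqrt P$ at time $t$ is within $\sqrt{2\delta}+\varepsilon/\sqrt T$ of a matrix of rank $R=\exp(O(\sqrt r\log^2(rT/\varepsilon)))$.

By Fact D.5, there is one function $K$ of rank $R$ with $\|\sqrt P-K\|_2\le\sqrt{2T\delta}+\varepsilon$. We may assume that this bound is less than $1$, so $K\ne0$. The distribution $Q=K^2/\|K\|_2^2$ has rank $R^2$. By Fact D.3,
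$$\mathrm{TV}(P,Q)^2\le1-\frac{\langle\sqrt P,K\rangle^2}{\|K\|_2^2}\le\|\sqrt P-K\|_2^2.\qquad∎$$

## 5 Discussion

Theorems 1 and 3 place the logarithm of the required rank between $\Omega(\sqrt r\log T)$ and $O(\sqrt r\log^2T)$, for $T\ge r^C$ and constant accuracy. The lower bound has three consequences for learning.

- Discarding small eigenvalues cannot in general be justified by moving to a nearby distribution of correspondingly small rank. This fails even for HMMs of polynomial size.
- A learner for targets that are approximately low rank at each time cannot always return a distribution of polynomial rank, however much computation it uses. Signed outputs, as in [KKMZ23], and nonlinear samplers, as in [LM25], are not subject to this bound.
- Low dimensional conditionals on almost all histories cannot be turned into low dimensional conditionals on all histories, even with error $1/T$ allowed on each one.

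Our examples are explicit, and we make no claim that they are hard to learn. The main question left is Open Problem 1. By the argument of Section 4, a positive answer would follow from a quasi-polynomial version of Lemma 4.1 for matrices of nonnegative rank $r$.

## A Proofs for Section 3

### A.1 Proof of Proposition 3.2

Let $J$ be the set of blocks containing the chosen times. We may assume that $J$ is nonempty. The blocks outside $J$ form at most $p^{1/8}+1$ maximal runs. Let $\mathcal E$ be the event that the sum of the $\xi_i$ over each run has absolute value at most $p^{3/4}$. By (2) and Bernstein's inequality (Fact D.2),
$$\Pr(\mathcal E^c)\le2(p^{1/8}+1)e^{-\sqrt p/11}\le\frac{\delta_0}{4k^2}.$$
Fix $j\in J$ and put
$$a=\frac1p\sum_{i<j}\xi_i,\qquad A=\frac1{p^2}\sum_{i<j}\xi_i^2,\qquad b=\frac1p\sum_{i>j}\xi_i,\qquad B=\frac1{p^2}\sum_{i>j}\xi_i^2 .$$
Then
$$W=1+A+B-(a+b)^2-\tfrac2p(a+b)\xi_j .$$
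On $\mathcal E$ we have $|a|,|b|\le\frac14$, so $W\ge\frac12$ and $W^+=W$.

*Distances.* The previous observation gives $0\le\mathbb EW^+-1=\mathbb E(W^+-W)\le2k^2\Pr(\mathcal E^c)\le\delta_0/2$. Hence
$$\|P_0-\widetilde P_0\|_1\le\mathbb E\Big|\frac{W^+}{\mathbb EW^+}-W\Big|\le2(\mathbb EW^+-1)\le\delta_0.$$
The splitting $W^+=W\mathbf 1_{\mathcal E}+W^+\mathbf 1_{\mathcal E^c}$ writes $P_0$ as a mixture $(1-\delta')P'+\delta'P''$ with $\delta'\le k^2\Pr(\mathcal E^c)\le\delta_0$.

*Ranks.* We have $(1+g)\,\mathbb E[\xi_j\mid x_j,y_j]=1-1/Z-g/Z$, where $g=g(x_j,y_j)$. So averaging over the rounding in block $j$ gives
$$(1+g)\,\mathbb E_{\zeta_j}W=g\,V_{\beta_1}+V_{\beta_0}, \tag{5}$$
where $\beta_1=\frac2{pZ}$, $\ \beta_0=-\frac2p(1-\frac1Z)$, and $V_\beta=1+A+B-(a+b)^2+\beta(a+b)$. Expanding verifies the identity
$$V_\beta=2\big(\tfrac14-a\big)\big(\tfrac14+b\big)+\Big[\tfrac7{16}+A-a^2+\big(\beta+\tfrac12\big)a\Big]+\Big[\tfrac7{16}+B-b^2+\big(\beta-\tfrac12\big)b\Big]. \tag{6}$$
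Each of the three terms is a function of the variables before block $j$ times a function of those after it. On $\mathcal E$ all these factors are nonnegative, since $|\beta_0|,|\beta_1|\le\frac12$.

The indicator of $\mathcal E$ has the same product form and does not involve block $j$, because no run crosses that block. Averaging over the other roundings and multiplying by $\prod_{i\ne j}\nu(x_i,y_i)$ preserves the product form. Thus $P'$ is a sum of three nonnegative products multiplied by $g$, and three further nonnegative products. Decomposing $g$ at a time in block $j$ gives at most $3\rho+3$ terms of rank one. They are nonnegative if the gadget has positive width $\rho$.

The same computation without the indicator applies to $\widetilde P_0$ in every block. ∎

### A.2 Proofs of Theorems 1 and 2

Let $\kappa=\lceil(\log_2T)/200\rceil$. Both gadgets in Appendix C have $2^\kappa\le p\le2^{\kappa+1}$, so $T^{1/200}\le p\le4T^{1/200}$. We take $C\ge400$ sufficiently large and $c$ sufficiently small.

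Let $P$ consist of $n=2p^{81}$ independent copies of $P_0$, called *segments*, followed by zeros. The segments fit, since $2Lkn\le4p^{102}\le T$. We will choose a gadget of width $\rho$ with $3(\rho+1)\le r$.

*Part (a).* In each segment containing a chosen time, replace $P_0$ by the distribution $P'$ of Proposition 3.2. This is allowed because $T^c\le p^{1/8}$. The total error is at most $T^c\delta_0\le\delta$. At times in the padding there is only one state.

*Part (b).* Replace every segment by $\widetilde P_0$. The error is at most $(1+\delta_0)^n-1\le\delta$.

*Part (c).* Let $Q$ have rank $R$ up to $1/T$, where $\sigma R^2\le p^{-200}$. Note that $1/T\le p^{-100}$. Condition on any positive-probability value of the first few segments. The law of the next segment again has rank $R$ up to $1/T$, because marginalization is linear and does not increase $\ell_1$ distances.

By Proposition 3.6 and Fact D.3, the affinity of this law with $P_0$ is at most $\exp(-p^{-80}/2)$. Sum over the padding and then over the segments, from last to first. This bounds the affinity of $P$ and $Q$ by $\exp(-np^{-80}/2)=e^{-p}$. Hence $\mathrm{TV}(P,Q)\ge1-e^{-p}\ge1-\delta$.

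*Parameters for Theorem 1.* Use Proposition C.1 with the largest even $m$ such that $3((m+1)^2+1)\le r$. Then $\sqrt r/2\le m\le2^\kappa$. For $R\le p^{m/12}$ we get $\sigma R^2\le p^{1-m/6}\le p^{-200}$. Finally, $p^{m/12}\ge T^{c\sqrt r}$.

To realize $P$ as an HMM, let the state record the position, the whole current block, and the running sums $\sum\zeta_i$ and $\sum\zeta_i^2$ within the current segment. The state determines the emitted bit. Before reweighting by $W^+$, the states form a Markov chain. The weight $W^+$ is a positive function of the last state of the segment, and reweighting by such a function preserves the Markov property. The number of states is at most
$$T\,|\mathcal X|^2(k^2+1)(k^3+1)\le T^{m+2}\le T^{\sqrt r}. \tag{7}$$

*Parameters for Theorem 2.* Use Proposition C.2 with the largest $\ell$ such that $3(8\kappa4^\ell+1)\le r$. Since $\log^2T\le r\le T$, we have $\ell=\Theta(\log r)$ and $8\kappa\ell\le p^2$. For $R\le p^{\ell/4}$ we get $\sigma R^2\le p^{1-\ell/2}\le p^{-200}$. Finally, $p^{\ell/4}\ge r^{c\log T}$. ∎

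**Remark A.1 (The preconditioned spectrum).** In the fidelity matrix of [KKMZ23], take the preconditioner to be the law of the future. This is its limit for a large random basis. The eigenvalues are then the squared singular values of the matrix $P(hf)/\sqrt{P(h)P(f)}$. In our examples, those after the first $r$ sum to at most $\delta$.

By independence, it suffices to check this for one segment. We have $\frac14\le P_0/\nu^{\otimes k}\le k^2$ and $p^{-9}\le\nu/U\le p^9$. Hence $P_0(hf)\le16k^2p^{27}P_0(h)P_0(f)$. The remainder $\delta'P''$ lies between $0$ and $P_0$ and has mass at most $\delta_0$. After rescaling, its squared Frobenius norm is therefore at most $16k^2p^{27}\delta_0\le\delta$.

### A.3 Proof of Corollary 1.3

The diagonal of a density operator of bond dimension $R$ is a distribution of rank $R$. Taking diagonals does not increase trace distance, so the lower bound follows from Theorem 1(c).

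For the area law, fix a cut. Suppose that $P(hf)=\sum_iK_i(h,f)^2$ for real matrices $K_i$. Then
$$\sum_{i,h,f}K_i(h,f)\,|h,h,i\rangle\otimes|f,f,i\rangle$$
is a purification whose Schmidt coefficients are the singular values of all the $K_i$.

A cut in the padding has $E_\alpha=0$. For a cut in block $j$ of some segment, use Appendix A.1 with $J=\{j\}$. Here $g=s^2$, where $s$ has rank at most $m+1$ across the cut. By (5) and (6), the part $(1-\delta')P'$ contributes matrices $K_i$ of total rank at most $3(m+1)+3\le r$.

The part $\delta'P''$ becomes a product once we fix $a$, $A$ and the contents of block $j$. By the count in (7), it contributes at most $T^{\sqrt r}$ matrices of rank one, each of squared norm at most $\delta_0$. The other segments only multiply each $K_i$ by a product of unit vectors. Hence
$$E_\alpha\le\frac1{1-\alpha}\log\big(r+T^{\sqrt r}\delta_0^\alpha\big)\le2\log(r+1).$$
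The last step uses $r\le T^{1/400}\le\sqrt p$, which gives $T^{\sqrt r}\delta_0^\alpha\le1$ for large $T$. ∎

## B Proofs for Section 4

Delete the zero rows and columns of $M$, and write $M(h)$ and $M(f)$ for its marginals. In this appendix, $\mathbb E$ denotes expectation over independent $h$ and $f$ drawn from these marginals. Put
$$X(h,f)=\frac{M(h,f)}{M(h)M(f)}\ge0.$$
For a function $K(h,f)$, let $\|K\|_2$ and $\|K\|_*$ be the Frobenius and nuclear norms of the matrix $\sqrt{M(h)M(f)}\,K(h,f)$. Our goal is to approximate $\sqrt X$ in $\|\cdot\|_2$.

By Cauchy–Schwarz, the singular values of the matrix associated with $X$ are at most $1$. So $\|X\|_2^2\le r$, and the singular value decomposition gives
$$X(h,f)=\langle u_h,v_f\rangle\quad\text{with}\quad\mathbb E|u_h|^2\le r,\quad\mathbb E|v_f|^2\le r. \tag{8}$$

**Lemma B.1 (Exponentials).** *Let $n\ge2$ be an integer with $e^n\ge r$, and let $0<\lambda\le e^n$. There is a function $K$ with*
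$$\|e^{-\lambda X}-K\|_2^2\le12nre^{-n},\qquad\|K\|_*\le\exp(15n^2\sqrt r).$$

*Proof.* Say that $K$ has *cost* $\Gamma$ if $K(h,f)=\mathbb E_\omega[a_\omega(h)b_\omega(f)]$ for random nonnegative functions satisfying $\mathbb E_\omega a_\omega(h)^2\le\Gamma$ and $\mathbb E_\omega b_\omega(f)^2\le\Gamma$ for all $h,f$. By Cauchy–Schwarz, this implies $\|K\|_*\le\Gamma$. Only finitely many expectations are involved, so by Carathéodory's theorem we may always take $\omega$ to have finite support.

For a standard Gaussian vector $G$,
$$e^{-\langle u,v\rangle}=\mathbb E_G\Big[e^{\langle G,u\rangle-|u|^2/2}\cdot e^{-\langle G,v\rangle-|v|^2/2}\Big]. \tag{9}$$
The two factors have second moments $e^{|u|^2}$ and $e^{|v|^2}$.

Let $\lambda_j=2^{j-5n}\lambda$ for $0\le j\le5n$. We construct functions $0\le K_j\le e^{-\lambda_jX}$ and track their cost and their *deficit* $\mathbb E[e^{-\lambda_jX}-K_j]$.

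*First step.* In (8), discard the rows and columns whose vectors have squared norm above $re^n$. Let $K_0=e^{-\lambda_0X}$ on the remaining rectangle, and $K_0=0$ elsewhere. The deficit is at most $2e^{-n}$. Since $\lambda_0re^n\le1$, identity (9) gives cost $e$.

*Doubling.* Suppose that $K_j=\mathbb E_\omega[a_\omega b_\omega]$, and omit any $\omega$ for which $a_\omega b_\omega$ vanishes identically. Let $\nu_\omega$ be the distribution on columns proportional to $M(f)b_\omega(f)$. Apply Lewis's theorem (Fact D.4) to the span of the rows of $X$ in $L_n(\nu_\omega)$. On the support of $\nu_\omega$, it gives a new factorization $X(h,f)=\langle u_h,v_f\rangle$ with
$$\mathbb E_{f\sim\nu_\omega}\big[|v_f|^{n-2}v_fv_f^\top\big]=I .$$
Taking the trace shows $\mathbb E_{\nu_\omega}|v_f|^n\le r$. Hölder's inequality then gives
$$|u_h|^2=\mathbb E_{\nu_\omega}\big[|v_f|^{n-2}X(h,f)^2\big]\le r\,\|X(h,\cdot)\|_{L_n(\nu_\omega)}^2 .$$

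We make two deletions for each $\omega$. First, set $b_\omega(f)=0$ wherever $|v_f|>e$. By Markov's inequality and $\mathbb EK_j\le1$, this removes total mass at most $re^{-n}$. Second, set $a_\omega(h)=0$ wherever $\|X(h,\cdot)\|_{L_n(\nu_\omega)}>n/\lambda_j$. This removes total mass at most
$$(\lambda_j/n)^n\,\mathbb E[K_jX^n]\le(\lambda_j/n)^n\max_{x\ge0}x^ne^{-\lambda_jx}=e^{-n}.$$
Call the resulting function $K_j'$, and put $K_{j+1}=e^{-\lambda_jX}K'_j$. Since $e^{-\lambda_jX}\le1$, the deficit grows by at most $(r+1)e^{-n}$.

On the rows and columns that remain for a given $\omega$, we have $|u_h|\le n\sqrt r/\lambda_j$ and $|v_f|\le e$. After rescaling, $\lambda_jX$ is thus an inner product of vectors of squared norm at most $en\sqrt r$. Applying (9) separately for each $\omega$ shows that the cost grows by a factor of at most $\exp(en\sqrt r)$.

After $5n$ steps, the deficit is at most $12nre^{-n}$ and the cost is at most $\exp(15n^2\sqrt r)$. The difference $e^{-\lambda X}-K_{5n}$ lies in $[0,1]$, so its squared norm is at most the deficit. ∎

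*Proof of Lemma 4.1.* For $x\ge0$,
$$\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\lambda x})\,\lambda^{-3/2}\,d\lambda .$$
Let $\Lambda=64r/\varepsilon^2$. Restricting the integral to $[1/\Lambda,\Lambda]$ changes its value by at most $(x+1)/\sqrt\Lambda$. For $x=X$, this error has norm at most $(\sqrt r+1)/\sqrt\Lambda\le\varepsilon/4$.

The remaining weight $\lambda^{-3/2}d\lambda/(2\sqrt\pi)$ has mass at most $\sqrt\Lambda$. Since $X$ takes finitely many values, we can discretize the integral. So $\sqrt X$ is within $\varepsilon/3$ of a finite nonnegative combination of functions $1-e^{-\lambda X}$, with $\lambda\le\Lambda$ and total weight at most $\sqrt\Lambda$.

Choose $n=O(\log(r/\varepsilon))$ so that $e^n\ge\Lambda$ and $12\Lambda nre^{-n}\le\varepsilon^2/9$. Replace each exponential using Lemma B.1. The result is within $2\varepsilon/3$ of $\sqrt X$ and has nuclear norm at most
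$$\Gamma=\sqrt\Lambda\,\big(1+\exp(15n^2\sqrt r)\big).$$
Keeping its $R$ largest singular values adds error at most $\Gamma/\sqrt R$. Take $R=\lceil9\Gamma^2/\varepsilon^2\rceil$. ∎

## C Examples

In both examples, $\kappa$ is a sufficiently large integer.

### C.1 Squared inner product

**Proposition C.1.** *Let $p$ be a prime with $2^\kappa<p<2^{\kappa+1}$, and let $m$ be even with $4\le m\le2^\kappa$. There is a $(p,p^{1-m/3})$-gadget with $L=m\kappa$ and width $(m+1)^2$.*

*Proof.* Read each word as a vector in $\{0,\dots,2^\kappa-1\}^m$. Let
$$s=\sum_{i\le m/2}x_iy_i-\sum_{i>m/2}x_iy_i,\qquad g=s^2,\qquad w=p\cdot\mathbf 1[p\text{ divides }s].$$
Under $U$, the variable $s$ is the difference of two independent, identically distributed integers in $[0,p^3/2)$. So $1+g\le p^6$ and $\pi_0\ge p^{-3}$. By Cauchy–Schwarz, $U(s=j)\le\pi_0$ for every integer $j$. Hence $\mathbb E_U\frac1{1+g}\le\pi_0\sum_{j\in\mathbb Z}\frac1{1+j^2}\le4\pi_0$, which proves (G1).

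For (G2), write $w-1=\sum_{a=1}^{p-1}e^{2\pi\mathrm ias/p}$. Each summand is a tensor product of $m$ submatrices of the $p\times p$ Fourier matrix, and so has spectral norm at most $p^{m/2}$. Since $|\mathcal X|\ge(p/2)^m$, the norm of $w-1$ is at most $p(2/\sqrt p)^m|\mathcal X|\le p^{1-m/3}|\mathcal X|$.

Finally, consider a split inside $x$. Each $x_i$ is a prefix part plus a suffix part, so $s$ is a sum of $m$ products and one function of the suffix. Splits inside $y$ are symmetric. Thus $s$ has rank at most $m+1$ across every split, and $g$ has rank at most $(m+1)^2$. ∎

### C.2 Counting parities

**Proposition C.2.** *Let $p=2^\kappa$, and let $\ell\ge1$ satisfy $8\kappa\ell\le p^2$. There is a $(p,p^{1-\ell})$-gadget of positive width $8\kappa4^\ell$.*

*Proof.* Let $m=8\kappa$. Choose $G\in\mathbb F_2^{\kappa\times m}$ such that $uG$ has at least $2\kappa$ ones for every nonzero $u\in\mathbb F_2^\kappa$. Such a matrix exists, since by Hoeffding's inequality a random one fails with probability at most $2^\kappa e^{-m/8}<1$.

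Read each word as $m$ vectors in $\mathbb F_2^\ell$, and let $z_i=\langle x_i,y_i\rangle\in\{0,1\}$. Define
$$g=p^8\cdot|\{i:z_i=1\}|,\qquad w=p\cdot\mathbf 1[Gz=0].$$
Then $1+g\le p^9$ and $\pi_0\ge2^{-m}=p^{-8}$. Also $\mathbb E_U\frac1{1+g}\le\pi_0+p^{-8}\le2\pi_0$. This proves (G1).

For (G2), write $w-1=\sum_{u\ne0}(-1)^{uGz}$. Each summand is a tensor product of $2^\ell\times2^\ell$ Hadamard and all-ones matrices, with at least $2\kappa$ Hadamard factors. Its norm is therefore at most $2^{-\ell\kappa}|\mathcal X|=p^{-\ell}|\mathcal X|$, and there are fewer than $p$ summands.

Each $z_i$ is a nonnegative function of $2\ell$ bits. Enumerating the values of those that lie in the prefix writes $z_i$ as a sum of at most $4^\ell$ nonnegative products. Summing over $i$ gives the stated positive width. ∎

## D Helper propositions

**Fact D.1 (Auerbach's lemma).** Every finite-dimensional normed space has a basis of unit vectors in which each vector $v$ has all coefficients at most $\|v\|$ in absolute value.

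**Fact D.2 (Bernstein's inequality).** If the $\xi_i$ are independent and centered, with $|\xi_i|\le1$ and $\sum_i\mathbb E\xi_i^2\le v$, then $\Pr(|\sum_i\xi_i|>s)\le2\exp\big(-\frac{s^2}{2v+2s/3}\big)$.

**Fact D.3 (Affinity).** The affinity $\mathrm{Aff}(P,Q)=\sum_x\sqrt{P(x)Q(x)}$ of two distributions satisfies
$$1-\mathrm{Aff}(P,Q)\le\mathrm{TV}(P,Q)\le\sqrt{1-\mathrm{Aff}(P,Q)^2}.$$

**Fact D.4 (Lewis [Lew78]).** Let $\nu$ be a probability measure and $2\le n<\infty$. Every $d$-dimensional subspace of $L_n(\nu)$ has a basis $v=(v_1,\dots,v_d)$ with $\mathbb E_\nu[|v|^{n-2}vv^\top]=I_d$, where $|v|$ is the Euclidean norm.

**Fact D.5 (Tensor-train rounding [Ose11, Theorem 2.2]).** Let $F:\{0,1\}^T\to\mathbb R$. Suppose that for $1\le t<T$, its matrix at time $t$ is within Frobenius distance $\varepsilon_t$ of a matrix of rank at most $R$. Then some function $K$ of rank $R$ satisfies $\|F-K\|_2^2\le\sum_t\varepsilon_t^2$.
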